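# Sharp Lower Bounds on the Number of Nonstationary Evaluations in One and Two Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust region complexity bounds of Curtis, Lubberts, and Robinson count, over the whole run, the iterations with gradient norm above $\epsilon_g$ or a Hessian eigenvalue below $-\epsilon_H$. We determine how small such counts can be for functions that are bounded below and have a bounded, Lipschitz continuous Hessian. All evaluation points, including rejected trial points, are counted. Every algorithm that finds arbitrarily small gradients has worst-case counts $\Omega(\epsilon_g^{-3/2})$ and $\Omega(\epsilon_H^{-3})$. This holds in one variable for deterministic algorithms and in two variables, in expectation, for randomized algorithms. It fails for randomized algorithms in one variable. Cubic regularization attains both bounds, and the trust region method attains the second. In two variables we also determine, up to a logarithmic factor, the final accuracy at which these counts become unavoidable.

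## 1 Introduction

We prove lower bounds for algorithms that seek stationary points of
$$\min_{z\in\mathbb R^n} f(z),$$
where $f$ is smooth and may be nonconvex. Curtis, Lubberts, and Robinson [7] give a trust region method in which only $\mathcal O(\max\{\epsilon_g^{-2},\epsilon_H^{-3}\})$ iterations have gradient norm above $\epsilon_g$ or a Hessian eigenvalue below $-\epsilon_H$. This is a bound on the *count* of all such iterations. It is stronger than a bound on the *hitting time*, the index of the first approximately stationary point, and it is why their analysis shows directly that the gradients tend to zero. We ask how far a bound on the count can be improved by any algorithm.

### 1.1 Contributions

Lower bounds on hitting times are also lower bounds on counts, but those that reach the classical exponents are restricted in one of two ways. The examples of Cartis, Gould, and Toint [4, 5] apply to particular classes of methods. The bounds that apply to all algorithms need many variables. In [3] the dimension grows with the accuracy. For Lipschitz gradients, the randomized exponent $2$ is attained exactly when $n\ge6$ [13], and without logarithmic loss when $n\ge7$ [15]. In low dimension no such bound on the hitting time exists: a gradient of norm at most $\epsilon$ can be found with $\mathcal O(\log(1/\epsilon))$ evaluations if $n=1$ [6] and with $\mathcal O(1/\epsilon)$ evaluations if $n=2$ [10].

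We show that counts of evaluation points behave differently. Our main result, in Section 2.4, concerns $n=2$ and any randomized algorithm that finds, with probability at least $1/2$, a gradient of norm at most $\tau^3/\ln^5(1/\tau)$. On some function with $L$-Lipschitz Hessian, it makes $\Omega(\tau^{-3})$ evaluations in expectation at points where the gradient norm exceeds $\tau^2/L$ *and* an eigenvalue is below $-\tau$. The count is optimal up to a constant, and the required accuracy is optimal up to the logarithmic factor.

Thus, when all evaluation points are counted, the term $\epsilon_H^{-3}$ in [7] is already best possible in the plane. The term $\epsilon_g^{-2}$ can be lowered to $\epsilon_g^{-3/2}$ and no further, and it cannot be lowered at all in a bound that is independent of $L$.

In Section 2.5 we prove the same bounds for $n=1$ for deterministic algorithms that find arbitrarily small gradients. We also give a randomized algorithm that beats them. Hence two is the smallest dimension in which the main result holds.

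### 1.2 Notation and Assumption about the Objective Function

We write $g=\nabla f$ and $H=\nabla^2f$, and $\lambda(z)$ for the smallest eigenvalue of $H(z)$. We set $\mathbb N=\{0,1,\dots\}$ and $\langle u\rangle=\sqrt{1+u^2}$. The subscripts $x,y,t$ denote partial derivatives.

**Assumption 1.1.** The function $f:\mathbb R^n\to\mathbb R$ is $C^\infty$, it satisfies $f(0)-\inf f\le\Delta$ and $\|H(z)\|\le\kappa$ for all $z$, and $H$ is $L$-Lipschitz.

The class of these functions is $\mathcal F_n(\Delta,\kappa,L)$, where $\Delta,\kappa,L>0$. The union over all $L$ is $\mathcal F_n(\Delta,\kappa)$. These functions satisfy the assumptions of [7].

## 2 Counting Nonstationary Evaluations

Section 2.1 defines the algorithms and records upper bounds. We construct a random function in Section 2.2, establish its properties in Section 2.3, and deduce the lower bounds in Section 2.4. Section 2.5 treats one variable.

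### 2.1 The Algorithms

An *algorithm* produces a finite or infinite sequence of evaluation points $z_0=0,z_1,z_2,\dots$. Each is a measurable function of a random seed and of the values and derivatives, of all orders, of $f$ at the earlier points. A returned point is treated as a last evaluation. The algorithm may know $\Delta,\kappa,L$ and all tolerances.

An algorithm is *$\epsilon$-accurate* on a class if, for each $f$ in the class, with probability at least $1/2$ some $z_k$ has $\|g(z_k)\|\le\epsilon$. We study the sizes of
$$\mathcal E_g(\epsilon_g):=\{k:\|g(z_k)\|>\epsilon_g\}\quad\text{and}\quad \mathcal E_H(\epsilon_H):=\{k:\lambda(z_k)<-\epsilon_H\}.$$

These sets include trial points. For general algorithms they must, since an algorithm could otherwise name the evaluated point with the smallest gradient as its iterate, turning the count into a hitting time. We first check that the bounds of [7] carry over to this convention.

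At an iterate $x_k$, the method of [7] evaluates a trial point $x_k+s_k$ with $\|s_k\|\le\delta_k$. Its first-order update sets $\delta_k=\gamma_k\|g(x_k)\|$, where $\gamma_k\le\bar\gamma$. Its second-order update does the same unless $-\lambda(x_k)^3>\|g(x_k)\|^2$. In that case it sets $\delta_k=\gamma_k|\lambda(x_k)|$, and its Cauchy step is along an eigenvector for $\lambda(x_k)$.

Under the first-order update, $\mathcal O(\epsilon_g^{-2})$ iterations have $\|g(x_k)\|>\epsilon_g$ [7, §2.3]. Under the second-order update, the bound quoted in Section 1 holds [7, §2.4].

**Lemma 2.1.** *On $\mathcal F_n(\Delta,\kappa,L)$, the first-order update has $|\mathcal E_g(\epsilon_g)|=\mathcal O(\epsilon_g^{-2})$. The second-order update has $|\mathcal E_H(\epsilon_H)|=\mathcal O(\epsilon_H^{-3})$, and with Cauchy steps it also has $|\mathcal E_g(\epsilon_g)|=\mathcal O(\epsilon_g^{-2})$.*

*Proof.* If $\delta_k=\gamma_k\|g(x_k)\|$, then $\|g(x_k+s_k)\|\le(1+\kappa\bar\gamma)\|g(x_k)\|$. This proves the first claim.

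Under the second-order update and for $\sigma\le1$, all but $\mathcal O(\sigma^{-3})$ iterations have $\|g(x_k)\|\le\sigma^{3/2}$ and $\lambda(x_k)\ge-\sigma$. For these, $\delta_k\le\bar\gamma\sigma$, so $\lambda(x_k+s_k)\ge-(1+L\bar\gamma)\sigma$. An eigenvector step also satisfies $\|g(x_k+s_k)\|\le\sigma^{3/2}+\bar\gamma\sigma^2+\frac12L\bar\gamma^2\sigma^2$. The other claims follow. ∎

The best known bound comes from cubic regularization with weight $L$. Its steps $s_k=z_{k+1}-z_k$ satisfy [12]
$$f(z_k)-f(z_{k+1})\ge\tfrac{L}{12}\|s_k\|^3,\qquad \|g(z_{k+1})\|\le L\|s_k\|^2,\qquad \lambda(z_{k+1})\ge-\tfrac32L\|s_k\|.\tag{1}$$
It is therefore $\epsilon$-accurate for every $\epsilon>0$, and for every $\tau>0$ it has
$$|\mathcal E_g(\tau^2/L)\cup\mathcal E_H(\tau)|\le1+41\Delta L^2\tau^{-3}.\tag{2}$$

### 2.2 A Random Objective Function

We construct a function $\phi(x,y)$ on $\mathbb R^2$, to be rescaled later. Call a point *bad* if $\|\nabla\phi\|>1$ there and $\nabla^2\phi$ has an eigenvalue below $-1$.

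The graph of $\phi$ is a plateau cut by a descending canyon, and the only very small gradients are at the canyon's end. Hiding a path in this way goes back to Vavasis [14]. Bubeck and Mikulincer [2] introduced the use of unpredictable walks [1] for this purpose, and our walk follows the idea in [9] of resampling a drift on many scales.

A hidden path alone does not force bad evaluations, because an algorithm can search the plateau and follow the canyon where the gradient is small. We therefore divide the plane into pieces and corrugate each at random. The seams between pieces are always bad, and any other point is bad with constant probability until its piece has been seen. The difficulty is to do this without creating stationary points.

**Fixed functions.** Choose the following $C^\infty$ functions on $\mathbb R$.

- $S$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and $0<S'\le2$ on $(0,1)$.
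- $B$ is nondecreasing, equals $0$ on $(-\infty,-2]$ and a constant $\bar B$ on $[2,\infty)$, and has $B'\ge1$ and $B''\le-1$ on $[-1,1]$.
- $b_0$ and $b_1$ have period $1$. They equal $-2(u+2)^2$ for $u\in[-\frac14,\frac14]$ and for $u\in[-\frac18,\frac34]$, respectively.

Then $b_0=b_1$ near $\mathbb Z$, and
$$\text{for each }u\text{ there is }\xi\in\{0,1\}\text{ with }|b_\xi'(u)|\ge4\text{ and }b_\xi''(u)=-4.\tag{3}$$
Put $b_*=\max_\xi\|b_\xi\|_\infty\ge1$ and $K_0=3+2b_*\max\{\|S'\|_\infty,\|S''\|_\infty\}$.

**The partition.** Let $m$ be a large integer, and let
$$A=2\lceil200\ln^2m\rceil,\qquad N=mA,\qquad KN^{1/3}\le w\le N/K,\qquad \mu=\frac1{Aw},\tag{4}$$
where $K\ge4$ is an absolute constant fixed in Lemma 2.2.

For $i\in\mathbb N$, *column* $i$ is $[iw,(i+1)w)\times\mathbb R$. For $j\in\mathbb Z$, *cell* $(i,j)$ is the part of column $i$ with $y\in[j,j+1)$. For $0\le s<m$, *section* $s$ consists of columns $sA,\dots,(s+1)A-1$. Define the cutoffs
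$$\chi_i(x)=S(x-iw)\,S((i+1)w-x),\qquad \hat\chi_s(x)=S(x-sAw)\,S((s+1)Aw-x).$$

**The random variables.** Each cell has a fair bit $\xi_{ij}$, and each section has four fair bits $\alpha_s,\beta_s,\zeta_s,r_s$. With $J=\lfloor\log_2N\rfloor+1$, let $U_{p,l}$ be uniform on $[-1,1]$ for $0\le p<J$ and $l\in\mathbb N$. All these variables are independent. Define a walk by
$$Y_0=0,\qquad Y_{i+1}=Y_i+\frac1{2J}\sum_{p=0}^{J-1}U_{p,\lfloor i/2^p\rfloor}.$$

The center line of the canyon is the graph of
$$h(x)=w\sum_{0\le e<N,\ e\text{ even}}(Y_{e+2}-Y_e)\,S\big(x/w-e-\beta_{\lfloor e/A\rfloor}\big).$$
Call column $i$ of section $s$ a *bend* if $i\equiv\beta_s\pmod 2$. On every other column $h$ is constant. Since $|Y_{i+1}-Y_i|\le\frac12$, we have $|h'|\le2$ everywhere and $|h-wY_i|\le w$ on column $i<N$. Throughout, $t=y-h(x)$.

**The plateau and the floor.** For column $i$ of section $s$, let $a_i=-1$ if it is a bend and $a_i=\zeta_s$ otherwise. Let $a_i=0$ for $i\ge N$. Define
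$$P(x,y)=\mu\langle x+2\rangle+K_0\sum_{i\ge0}B(x-iw)+\sum_{i\ge0}\chi_i(x)\Big[1+a_iS\big(5-|y/w-Y_i|\big)\Big]b_{\xi_{i,\lfloor y\rfloor}}(y),$$
$$D(x,t)=-\mu x+K_0\sum_{s<m}\big[B(sAw-x)-\bar B\big]+\sum_{s<m}\hat\chi_s(x)(1+\zeta_s)\,b_{\alpha_s}(t).$$
Both functions are smooth. In column $i<N$, the bracket in $P$ equals $1+a_i$ wherever $|t|\le3w$.

The cutoffs vary only within distance $1$ of the end of a column or section. There the terms involving $B$ dominate, by the choice of $K_0$. Differentiating $D$ at fixed $t$, we obtain
$$P_x\ge\tfrac34\mu\ \text{ for }x\ge0,\qquad D_x\le-\mu\ \text{ for }x\le(N-1)w,\tag{5}$$
and
$$\begin{aligned}&P_x\ge2,\quad P_{xx}\le-2&&\text{if }x\ge0\text{ and }\operatorname{dist}(x,w\mathbb N)\le1,\\ &D_x\le-2,\quad D_{xx}\le-2&&\text{if }0\le x\le(N-1)w\text{ and }\operatorname{dist}(x,Aw\mathbb N)\le1.\end{aligned}\tag{6}$$

There is an absolute constant $K_1\ge1$ that bounds all partial derivatives of $P$ and $D$ of orders one to three and satisfies
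$$|D-P|\le K_1N\quad\text{for }x\le Nw.\tag{7}$$
For (7), note that $\mu Nw=m$ and that $\langle x+2\rangle+x$ is bounded for $x\le0$.

**The walls.** Let $K_2=2K_1b_*+8$ and $Z=12K_1N/\min_{[1/3,2/3]}S'$. Define
$$W(t)=Z\,S\Big(\frac{|t|}{3w}\Big),\qquad \Theta(t)=S\Big(2-\frac{|t|}w\Big),\qquad \rho(t)=S\Big(\frac{|W'(t)|}{K_2}-1\Big),$$
$$R(x,t)=K_1\rho(t)\sum_{s<m}r_s\hat\chi_s(x)\,b_{\alpha_s}(x).$$
Here $W$ forms the walls, $\Theta$ blends the floor into the plateau, and $R$ supplies negative curvature where the walls are steep. Finally, set
$$\phi(x,y)=\tfrac\mu4\langle y\rangle+Z+P+S(N-x/w)\big[W-Z+R+\Theta\,(D-P)\big].\tag{8}$$
The factor $S(N-x/w)$ closes the canyon in column $N-1$. To the left of that column,
$$\phi=\tfrac\mu4\langle y\rangle+W+R+\Theta D+(1-\Theta)P.\tag{9}$$

**Hits and misses.** Cell $(i,j)$ is a *hit* if $i<N$ and $|j/w-Y_i|\le6$, and a *miss* otherwise. The *target* $\mathcal T$ is the union of the hits in column $N-1$. On a miss, the last term of (8) vanishes and the bracket in $P$ equals $1$. We will use three consequences of the definitions.

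- On $\{x<0\}$, $\phi$ is not random.
- On a miss, $\phi$ depends only on the bit of that cell.
- On any cell of section $s$, $\phi$ depends only on $Y_0,\dots,Y_{(s+1)A}$, the bit of the cell, and the four bits of the section.

The same statements hold for all derivatives, since a cell lies in the closure of its interior.

### 2.3 Key Results Needed for the Lower Bounds

The first lemma separates the gentle parts of the walls from the steep parts.

**Lemma 2.2.** *If the absolute constant $K$ is large enough, then:*

*(a) if $|W'(t)|\le2K_2$, then $|W''(t)|\le1$ and $|t|\notin[w,2w]$;*

*(b) if $x<(N-1)w$ and $|W'(t)|\ge K_2$, then $|\phi_y|\ge2$.*

*Proof.* Since $S'\ge0$ on $\mathbb R$, Taylor's theorem gives $(S'')^2\le2\|S'''\|_\infty S'$. Hence
$$W''(t)^2\le\frac{2\|S'''\|_\infty Z}{27w^3}\,|W'(t)|.$$
By (4), $Z/w^3=\mathcal O(K^{-3})$. Also, for $w\le|t|\le2w$, the choice of $Z$ gives
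$$|W'(t)|\ge4K_1N/w\ge4K_1K.\tag{10}$$
Both parts of (a) follow for large $K$.

By (a), $|\rho'|\le2/K_2$ everywhere, so $|R_t|\le1$. By (7), (10), and $|\Theta'|\le2/w$, we have $|\Theta'(D-P)|\le\frac12|W'|$. Differentiating (9) gives
$$|\phi_y|\ge\tfrac12|W'|-K_1-2,$$
which is at least $2$ when $|W'|\ge K_2$. ∎

We next bound the initial gap and the derivatives.

**Lemma 2.3.** *There is an absolute constant $C\ge1$ such that every realization of $\phi$ belongs to $\mathcal F_2\big(Cm,\;C(1+N/w^2),\;C\big)$.*

*Proof.* We have $\phi(0,0)=\mu/4+D(0,0)\le1$. With $E=S(N-x/w)$,
$$\phi=\tfrac\mu4\langle y\rangle+(1-E)Z+EW+ER+E\Theta D+(1-E\Theta)P.$$
The first three terms are nonnegative. The functions $R$ and $P$ are bounded below by absolute constants, and $D\ge-\mathcal O(m)$ where $E\ne0$. This bounds the gap.

For $1\le q\le3$, we have $h^{(q)}=\mathcal O(w^{1-q})$. As functions of $(x,y)$, each of $E$, $\Theta$, and $W/Z$ therefore has $q$th derivatives of size $\mathcal O(w^{-q})$. The first three derivatives of $\rho$ are $\mathcal O(1)$, by Lemma 2.2(a) and $N\le w^3$. So the first three derivatives of $P$, $D$, and $R$ with respect to $(x,y)$ are $\mathcal O(1)$, as is $R$ itself. The product rule and (7) give $\|\nabla^q\phi\|=\mathcal O(1+N/w^q)$. Take $q=2$ and $q=3$. ∎

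We now show that the corrugations create no stationary points.

**Lemma 2.4.** *Outside $\mathcal T$, it holds that $\|\nabla\phi\|\ge\mu/12$.*

*Proof.* A point outside $\mathcal T$ with $x\ge(N-1)w$ lies in a miss, where $\phi_x=P_x\ge\frac34\mu$. So let $x<(N-1)w$. By Lemma 2.2(b), we may assume $|W'(t)|<K_2$. Then $R=0$ near the point, and either $|t|<w$ or $|t|>2w$.

Let $d=(1,h'(x))$. Then $\|d\|\le3$, the derivative of $t$ along $d$ is zero, and the derivative of $\frac\mu4\langle y\rangle$ along $d$ has magnitude at most $\mu/2$.

*Case 1: $|t|<w$.* Here $\Theta=1$, and (5) gives $d^T\nabla\phi\le D_x+\mu/2\le-\mu/2$.

*Case 2: $|t|>2w$ and $x\ge0$.* Here $\phi=\frac\mu4\langle y\rangle+W+P$. If $h'(x)=0$ or $|t|\ge3w$, then $\phi_x=P_x\ge\frac34\mu$. Otherwise the point lies in a bend and $|t|<3w$, so the bracket in $P$ vanishes nearby. Then $P_y=0$, and $d^T\nabla\phi\ge P_x-\mu/2\ge\mu/4$.

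*Case 3: $|t|>2w$ and $x<0$.* Here $t=y$, $P_y=0$, and $yW'(y)\ge0$. Hence $|\phi_y|\ge\frac\mu4|y|/\langle y\rangle\ge\mu/8$. ∎

The next lemma says that no point is safe while its bits are unknown.

**Lemma 2.5.** *Fix the walk and a point $z\notin\mathcal T$ in a cell. With probability at least $1/32$ over the bit of that cell and the bits of its section, if it has one, the point $z$ is bad.*

*Proof.* It suffices to find one choice of these bits that makes $z=(x,y)$ bad. The smallest eigenvalue of the Hessian is at most $\min\{\phi_{xx},\phi_{yy}\}$.

Suppose the cell $(i,j)$ is a miss. If $\operatorname{dist}(x,w\mathbb N)\le1$, then $z$ is bad by (6). Otherwise $\chi_i(x)=1$, and choosing $\xi_{ij}$ by (3) gives $|\phi_y|\ge3$ and $\phi_{yy}\le-3$.

Suppose the cell is a hit in section $s$. Then $i<N-1$, so (9) applies. Choose $\beta_s$ so that column $i$ is not a bend. Then $h$ is constant on the column, and the value of $t$ at $z$ is fixed.

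*Case 1: $|W'(t)|\ge2K_2$.* Then $|\phi_y|\ge2$ for all choices of the other bits, $\rho(t)=1$, and
$$\phi_{xx}=R_{xx}+\Theta D_{xx}+(1-\Theta)P_{xx}.$$
If $\operatorname{dist}(x,Aw\mathbb N)\le1$, take $r_s=0$. Then $\phi_{xx}\le-2$ by (6). Otherwise take $r_s=1$ and choose $\alpha_s$ with $b''_{\alpha_s}(x)=-4$. Then $\phi_{xx}\le-4K_1+K_1\le-3$.

*Case 2: $|W'(t)|<2K_2$.* Take $r_s=0$. By Lemma 2.2(a), $|W''(t)|\le1$ and one of the following holds.

- *$|t|<w$.* Then $\phi=\frac\mu4\langle y\rangle+W+D$. If $\operatorname{dist}(x,Aw\mathbb N)\le1$, then $z$ is bad by (6). Otherwise choose $\alpha_s$ by (3) at $u=t$. For either value of $\zeta_s$, we have $\phi_{yy}\le\mu/4+1-4<-1$. The two values of $\zeta_s$ give values of $\phi_y$ that differ by at least $4$, so one of them gives $|\phi_y|\ge2$.
- *$2w<|t|\le3w$.* Then $\phi=\frac\mu4\langle y\rangle+W+P$. At $z$, the bracket in $P$ equals $1+\zeta_s$ and its derivatives vanish. The previous argument applies with $w\mathbb N$ in place of $Aw\mathbb N$, choosing $\xi_{ij}$ by (3) at $u=y$.
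- *$|t|>3w$.* Take $\zeta_s=0$ and argue as for a miss. ∎

To describe how well the canyon is hidden, let $\mathcal G_v$ be the collection of the variables $U_{p,l}$ with $l2^p<vA$. It determines $Y_0,\dots,Y_{vA}$. Put $\pi_0=1$ and $\pi_d=48J/(dA)$ for $d\ge1$. For large $m$, we have $J\le2\ln m$ and hence
$$\sum_{d=1}^m\pi_d\le\tfrac14.\tag{11}$$

**Lemma 2.6.** *Given $\mathcal G_v$, a fixed cell of section $v+d$ is a hit with probability at most $\pi_d$.*

*Proof.* Let $d\ge1$, let the cell be in column $i$, and put $q=i-vA\ge dA$. Choose $p$ with $q/4<2^p\le q/2$. The interval $[vA,i)$ contains a block $[l2^p,(l+1)2^p)$. The variable $U_{p,l}$ is not in $\mathcal G_v$, and its coefficient in $Y_i$ is $2^p/(2J)$. So $Y_i$ has conditional density at most $J/2^p\le4J/q$. A hit requires $Y_i$ to lie in an interval of length $12$. ∎

We now combine these results.

**Lemma 2.7.** *Let $m$ be large. Suppose an algorithm applied to the random function $\phi$ evaluates a point with $\|\nabla\phi\|<\mu/12$ with probability at least $1/2$. Then its expected number of evaluations at bad points is at least $m/512$.*

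*Proof.* We follow the run while disclosing more than the algorithm observes. We maintain an integer $v$, initially $0$, and a set $\mathcal M$ of cells known to be misses, initially empty. The disclosed data are the seed, $\mathcal G_v$, all bits belonging to sections $0,\dots,v-1$ and their cells, and the bits of the cells in $\mathcal M$. A cell of section $v+d$, with $d\ge0$, has *weight* $\pi_d$. Other cells have weight zero.

Before each evaluation, we increase $v$ by one repeatedly until the total weight of $\mathcal M$ is at most $1/2$. Call these *free advances*.

An evaluation is *new* if it lies in a cell $(i,j)\notin\mathcal M$ with $i\ge vA$. Any other evaluation is answered from the disclosed data. If the cell of a new evaluation is a miss, we add it to $\mathcal M$. If it is a hit in section $s$, we set $v=s+1$. In both cases the answer is then determined by the disclosed data.

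We stop following the run if $v$ reaches $m$. Let $Q$ be the number of new evaluations and $V$ the final value of $v$.

Every decision in this process depends only on disclosed data and on whether a tested cell is a hit. Whether a cell in a disclosed section is a hit is determined by $\mathcal G_v$. By induction, the following hold conditionally on the history.

1. The undisclosed $U_{p,l}$ have their original law, conditioned on all cells of $\mathcal M$ being misses.
2. The undisclosed bits are fair, mutually independent, and independent of the walk.

*Advances caused by hits.* At the time of an evaluation, the conditioning event in item 1 has probability at least $1/2$ given $\mathcal G_v$, by Lemma 2.6 and the union bound. So a new evaluation in section $v+d$ is a hit with conditional probability at most $\min\{1,2\pi_d\}$. It increases $v$ in expectation by at most $(d+1)\min\{1,2\pi_d\}$. This is at most $1$, since $2(d+1)\pi_d\le4\pi_1\le1$ for $d\ge1$.

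*Free advances.* These occur at distinct values of $v$, and at each one $\mathcal M$ has weight above $1/2$. By (11), the weights of a single cell sum to at most $5/4$ over all values of $v$. At most $Q$ cells ever enter $\mathcal M$, so there are at most $5Q/2$ free advances.

Together these estimates give $\mathbb EV\le4\,\mathbb EQ$.

By Lemma 2.4, a point with $\|\nabla\phi\|<\mu/12$ lies in $\mathcal T$. Evaluating it sets $v=m$, unless $v$ has already reached $m$. Hence $\mathbb EV\ge m/2$ and $\mathbb EQ\ge m/8$.

At most one new evaluation lies in $\mathcal T$. By item 2 and Lemma 2.5, every other new evaluation is bad with probability at least $1/32$, given the preceding history and the whole walk. The expected number of bad evaluations is therefore at least $(m/8-1)/32\ge m/512$. ∎

### 2.4 Lower Bounds for Randomized Algorithms in Two Variables

Rescaling $\phi$ gives the main result.

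**Theorem 2.8.** *There is an absolute constant $c>0$ with the following property. Fix $\Delta,\kappa,L>0$ and let $\tau>0$ be sufficiently small. If an algorithm is $\epsilon$-accurate on $\mathcal F_2(\Delta,\kappa,L)$ for some $\epsilon\le\tau^3/\ln^5(1/\tau)$, then for some $f$ in this class*
$$\mathbb E\,\big|\mathcal E_g(\tau^2/L)\cap\mathcal E_H(\tau)\big|\ge c\,\Delta L^2\tau^{-3}.$$

*Proof.* With $C$ from Lemma 2.3, put
$$\ell=\frac{C\tau}L,\qquad m=\Big\lfloor\frac{\Delta L^2}{C^3\tau^3}\Big\rfloor,\qquad w=m^{1/3}\ln^2m,\qquad f(z)=\tau\ell^2\phi(z/\ell).$$
Condition (4) holds for small $\tau$. By Lemma 2.3, the initial gap is at most $Cm\tau\ell^2\le\Delta$, and $H$ is Lipschitz with constant $C\tau/\ell=L$. Moreover,
$$\|H\|\le C\tau(1+N/w^2)=\mathcal O\big(1/\ln^2(1/\tau)\big),$$
which is at most $\kappa$ for small $\tau$. So $f\in\mathcal F_2(\Delta,\kappa,L)$.

If $z/\ell$ is bad, then $\|g(z)\|>\tau\ell\ge\tau^2/L$ and $\lambda(z)<-\tau$. Also, $\tau\ell\mu/12$ is of order $\tau^3/\ln^4(1/\tau)$, which exceeds $\epsilon$ for small $\tau$. Thus $\|g(z)\|\le\epsilon$ implies $\|\nabla\phi(z/\ell)\|<\mu/12$.

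Lemma 2.7 gives an expected count of at least $m/512$ on average over $\phi$. The same bound therefore holds for some realization. ∎

A wider canyon gives the corresponding result for bounds that do not involve $L$. It is matched, up to a constant, by gradient descent with step size $1/\kappa$.

**Theorem 2.9.** *There is an absolute constant $c>0$ with the following property. Fix $\Delta,\kappa>0$ and let $\epsilon_g>0$ be sufficiently small. If an algorithm is $\epsilon$-accurate on $\mathcal F_2(\Delta,\kappa)$ for some $\epsilon\le\epsilon_g^2/\ln^4(1/\epsilon_g)$, then $\mathbb E|\mathcal E_g(\epsilon_g)|\ge c\,\Delta\kappa\,\epsilon_g^{-2}$ for some $f$ in this class.*

*Proof.* Put
$$\ell=\frac{2C\epsilon_g}\kappa,\qquad m=\Big\lfloor\frac{\Delta\kappa}{2C^2\epsilon_g^2}\Big\rfloor,\qquad w=\sqrt N,\qquad f(z)=\epsilon_g\ell\,\phi(z/\ell).$$
Condition (4) holds for small $\epsilon_g$, and $f\in\mathcal F_2(\Delta,\kappa)$ by Lemma 2.3. If $z/\ell$ is bad, then $\|g(z)\|>\epsilon_g$. Finally, $\epsilon_g\mu/12$ is of order $\epsilon_g^2/\ln^3(1/\epsilon_g)$ and so exceeds $\epsilon$. Apply Lemma 2.7. ∎

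Both theorems extend to every $n\ge2$ by letting $f$ ignore the additional variables. They apply to any algorithm for which $\liminf_k\|g(z_k)\|=0$ almost surely on the class. In particular, negative curvature is unavoidable even for an algorithm that seeks only first-order stationarity.

Some accuracy requirement is necessary. For nonnegative $f$ on $\mathbb R^2$ with $\kappa$-Lipschitz gradient, the algorithm of Hollender and Zampetakis finds a gradient of norm at most $\epsilon$ with $\mathcal O(\sqrt{\kappa f(0)}/\epsilon)$ evaluations [10, Theorem 4.1]. It applies to our classes after replacing $f$ by $f-f(0)+\Delta$. So the conclusion of Theorem 2.8 fails if $\epsilon/\tau^3\to\infty$, and that of Theorem 2.9 fails if $\epsilon/\epsilon_g^2\to\infty$. Combining the bounds gives the whole tradeoff.

**Corollary 2.10.** *Fix $\Delta,\kappa,L>0$, let $\epsilon,\epsilon_g,\epsilon_H$ be sufficiently small, and put $\tau=\min\{\sqrt{L\epsilon_g},\epsilon_H\}$. Let $M$ be the infimum, over algorithms that are $\epsilon$-accurate on $\mathcal F_2(\Delta,\kappa,L)$, of the worst-case value of $\mathbb E|\mathcal E_g(\epsilon_g)\cup\mathcal E_H(\epsilon_H)|$ on that class. If $\epsilon\le\tau^3/\ln^5(1/\tau)$, then, up to absolute constants,*
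$$M\asymp\Delta\max\big\{\sqrt L\,\epsilon_g^{-3/2},\;L^2\epsilon_H^{-3}\big\}.$$
*Otherwise $M=\mathcal O(\epsilon^{-1})$ and $M=\Omega\big(\epsilon^{-1}/\ln^5(1/\epsilon)\big)$.*

*Proof.* The set being counted contains $\mathcal E_g(\tau^2/L)\cap\mathcal E_H(\tau)$ and is contained in $\mathcal E_g(\tau^2/L)\cup\mathcal E_H(\tau)$. The first claim follows from Theorem 2.8 and (2).

In the second case, the upper bound is that of [10]. For the lower bound, apply Theorem 2.8 with the number $\tau'>\tau$ that solves $\tau'^3/\ln^5(1/\tau')=\epsilon$, and note that $\tau'\ge\epsilon$. ∎

Up to logarithmic factors, then, no algorithm improves on the better of cubic regularization and the global search of [10].

### 2.5 Deterministic and Randomized Algorithms in One Variable

For deterministic algorithms, one variable suffices, by a resisting oracle argument in the sense of [11]. The conclusion is stronger in two ways. Many tolerances are handled by a single function, and each counted point improves on all earlier function values. The bound therefore also applies to the iterates of any method that keeps the best point found so far.

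**Theorem 2.11.** *There is an absolute constant $c>0$ with the following property. Suppose a deterministic algorithm has $\inf_k|g(z_k)|=0$ for every $f\in\mathcal F_1(\Delta,\kappa,L)$. Let $\tau_1,\tau_2,\dots$ be a finite or infinite sequence in $(0,c\kappa]$ with $\sum_i\tau_i^3\le c\Delta L^2$. Then there are an $f$ in this class and indices $k_1<k_2<\cdots$ such that, for every $i$,*
$$|g(z_{k_i})|>\tau_i^2/L,\qquad \lambda(z_{k_i})<-\tau_i,\qquad f(z_{k_i})<\min_{k<k_i}f(z_k).$$

*Proof.* Let $C_B\ge1$ bound $|B|$, $|B''|$, and $|B'''|$. Put $\Gamma=2C_B+2$, $C_1=2(2+\Gamma)C_B$, $c=C_1^{-3}$, and $\ell_i=C_1\tau_i/L$. Define
$$B_{i,u}(z)=\tau_i\ell_i^2\big[B((u-z)/\ell_i)-\bar B\big].$$
This function is nonincreasing, zero for $z\le u-2\ell_i$, and constant for $z\ge u+2\ell_i$. For $|z-u|\le\ell_i$, it has $B_{i,u}'\le-\tau_i^2/L$ and $B_{i,u}''\le-\tau_i$.

Start from $f_0(z)=\nu(\langle z\rangle-z)$, with $\nu>0$ so small that $f_0\in\mathcal F_1(\Delta/2,\kappa/2,L/2)$. Stage $i$ will add $2B_{i,u}$ and possibly $\Gamma B_{i,u'}$, and the terms of different stages will vary on disjoint intervals.

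The terms of stage $i$ add at most $\frac12C_1^3\tau_i^3/L^2$ to the gap. Their second and third derivatives are bounded by $\frac12C_1\tau_i$ and $L/2$. Hence every function constructed lies in $\mathcal F_1(\Delta,\kappa,L)$. Its derivative is at most $f_0'$, which is negative and bounded away from zero on each half-line $(-\infty,a]$. So the algorithm's evaluation points on it are unbounded above.

Set $k_0=0$, and suppose $f_{i-1}$ and $k_{i-1}$ are given. Choose $u\ge i$ so large that $f_0''<\tau_i$ on $[u-\ell_i,\infty)$ and that $u-2\ell_i$ lies to the right of $z_0,\dots,z_{k_{i-1}}$ and of all intervals used earlier. Run the algorithm on $\tilde f=f_{i-1}+2B_{i,u}$. The points $z_0,\dots,z_{k_{i-1}}$ are unchanged. Let $k_i>k_{i-1}$ be the first index with $z_{k_i}\ge u-\ell_i$.

*Case 1: $z_{k_i}\le u+\ell_i$.* Put $f_i=\tilde f$. Then $f_i''(z_{k_i})<\tau_i-2\tau_i=-\tau_i$.

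*Case 2: $z_{k_i}>u+\ell_i$.* Put $f_i=\tilde f+\Gamma B_{i,z_{k_i}}$. The new term vanishes on $(-\infty,u-\ell_i)$, which contains all earlier points, so the run still produces $z_{k_i}$. Moreover, $f_i''(z_{k_i})<(1+2C_B-\Gamma)\tau_i=-\tau_i$.

In both cases $f_i'(z_{k_i})<-\tau_i^2/L$. Later stages make changes only to the right of $z_{k_i}$, and only finitely many stages affect any bounded interval. So the limit $f$ is in the class and retains these inequalities. It is strictly decreasing, and $z_{k_i}$ lies to the right of all earlier points, which gives the last claim. ∎

Taking all $\tau_i$ equal to $\tau\le c\kappa$ gives $|\mathcal E_g(\tau^2/L)\cap\mathcal E_H(\tau)|\ge\lfloor c\Delta L^2\tau^{-3}\rfloor$. Taking $\tau_i^3$ proportional to $1/(i\ln^2(i+1))$ gives a single function on which this count is $\Omega(\tau^{-3}/\ln^2(1/\tau))$ for all small $\tau$. Some loss is necessary on a single function, because the summability implied by (1) makes the count $o(\tau^{-3})$ for cubic regularization. Related observations for particular methods appear in [8].

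Determinism cannot be dropped from Theorem 2.11. The algorithm below combines random sampling with bisection, as Chewi, Bubeck, and Salim [6] do for hitting times.

**Theorem 2.12.** *There is a randomized algorithm that, uniformly on $\mathcal F_1(\Delta,\kappa,L)$ and as the tolerances tend to zero, has*
$$\mathbb E|\mathcal E_g(\epsilon_g)|=\mathcal O(\epsilon_g^{-1})\quad\text{and}\quad\mathbb E|\mathcal E_H(\epsilon_H)|=\mathcal O(\epsilon_H^{-2}).$$
*It generates an infinite sequence, and $g(z_k)\to0$ almost surely.*

*Proof.* By reflection, assume $g(0)\le0$. For $k=1,2,\dots$, draw $z_k$ uniformly from $I_k=[k-1,k]$, until the first index $T\le\infty$ with $g(z_T)>0$. If $T$ is finite, bisect $[z_{T-1},z_T]$ forever, keeping $g\le0$ at the left end and $g>0$ at the right end.

Each bisection interval contains a zero of $g$ and a point where $g'>0$. After $j$ halvings, its midpoint therefore has $|g|\le\kappa2^{1-j}$ and $\lambda\ge-L2^{1-j}$. So bisection contributes only logarithmic terms to the counts.

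Let $q_k$ be the measure of $I_k\cap\{g>0\}$, and let $k^*\le\infty$ be the first index with $q_k=1$. Then $T\le k^*$ almost surely. For $k<k^*$, we have $g\le\kappa$ on $I_k$, so
$$\int_{I_k}|g|\le f(k-1)-f(k)+2\kappa q_k.$$
Also $\mathbb P(T\ge k)q_k=\mathbb P(T=k)$, and for every $r$,
$$\sum_{k=1}^r\mathbb P(T\ge k)\big(f(k-1)-f(k)\big)=f(0)-\mathbb Ef(\min\{T,r\})\le\Delta.$$
Consequently,
$$\sum_{1\le k<k^*}\mathbb P(T\ge k)\int_{I_k}|g|\le\Delta+2\kappa.\tag{12}$$

The expected number of sampled points in a set $X$ is at most $1+\sum_{1\le k<k^*}\mathbb P(T\ge k)\,|X\cap I_k|$, where $|X\cap I_k|$ is Lebesgue measure. For $X=\{|g|>\epsilon_g\}$, Markov's inequality and (12) give the first bound.

For $X=\{g'<-\epsilon_H\}$ with $\epsilon_H\le L$, divide $I_k$ into equal intervals of length $d\in[\epsilon_H/(4L),\epsilon_H/(2L)]$. On any such interval that meets $X$, we have $g'\le-\epsilon_H/2$, so the integral of $|g|$ over it is at least $\epsilon_Hd^2/8$. Therefore
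$$|X\cap I_k|\le32L\epsilon_H^{-2}\int_{I_k}|g|,$$
and (12) gives the second bound. Since every $\mathcal E_g(\epsilon_g)$ is almost surely finite, $g(z_k)\to0$ almost surely. ∎

## 3 Conclusion

Counting all nonstationary evaluations, in the manner of [7], gives a different complexity from timing the first stationary one. For convergent algorithms, the optimal worst-case counts are of order $\epsilon_g^{-3/2}$ and $\epsilon_H^{-3}$ in every dimension, with the single exception of randomized algorithms in one variable. By Lemma 2.1, the second-order radius update of [7] is therefore optimal in its dependence on $\epsilon_H$ for every $n\ge2$, even among randomized methods that use derivatives of all orders.

Three questions remain. We have not determined the exact logarithmic factor in Corollary 2.10, or whether the exponents in Theorem 2.12 are best possible. Our examples also use regions whose size grows as the tolerances shrink, so they do not settle the counts for functions whose initial level set has a fixed diameter.

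## References

1. I. Benjamini, R. Pemantle, and Y. Peres. Unpredictable paths and percolation. *Annals of Probability* 26, 1998.
2. S. Bubeck and D. Mikulincer. How to trap a gradient flow. arXiv:2001.02968.
3. Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming* 184, 2020.
4. C. Cartis, N. I. M. Gould, and Ph. L. Toint. Complexity bounds for second-order optimality in unconstrained optimization. *Journal of Complexity* 28, 2012.
5. C. Cartis, N. I. M. Gould, and Ph. L. Toint. Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization. arXiv:1709.07180.
6. S. Chewi, S. Bubeck, and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. arXiv:2209.07513.
7. F. E. Curtis, Z. Lubberts, and D. P. Robinson. Concise complexity analyses for trust-region methods. arXiv:1802.07843.
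8. S. Gratton, C.-K. Sim, and Ph. L. Toint. Refining asymptotic complexity bounds for nonconvex optimization methods, including why steepest descent is $o(\epsilon^{-2})$ rather than $\mathcal O(\epsilon^{-2})$. arXiv:2408.09124.
9. O. Häggström and E. Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. *Annals of Probability* 26, 1998.
10. A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157.
11. A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
12. Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming* 108, 2006.
13. W. Ou, A. Paudice, and X. Wang. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.
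14. S. A. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization* 3, 1993.
15. H. Zhou, C. Liu, and T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.
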